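# On the Unavoidable Jumps of Explanations in Softplus Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation helps its recipient only if it survives the next model update. Assuming a locally quadratic loss, Meyer et al. (2023) bound the change in gradient explanations by a quantity that vanishes with the dataset shift. They recommend weight decay $\gamma$ together with softplus activations of low curvature $\beta$. We study how much stability these choices provide without that assumption. Our setting is one-hidden-layer networks of unrestricted width, with squared loss, bounded labels, inputs uniform on a cube of fixed dimension, small $\gamma$, and $\beta\ge1$.

We show that every deterministic learner that minimizes the training objective to within an explicit tolerance has explanations that jump under arbitrarily small shifts. For $\beta$ up to order $\gamma^{-1/4}$, the worst-case jump is $(\beta^2/\gamma)^{1/3}$ up to logarithmic factors. For larger $\beta$, it is at least of order $(\beta^2\gamma^3)^{-1/5}$, and this order is exact in dimension one. In every dimension, the jump reaches its maximal order $\gamma^{-1/2}$ at a curvature of order $\gamma^{-1/4}$, whereas for ReLU it tends to zero with the tolerance. Lowering the curvature can therefore make worst-case stability worse.

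## 1 Introduction

People who receive an adverse algorithmic decision are often told which features drove it, so that they can act on that information. Acting takes time, and meanwhile the model may be retrained. A loan applicant who spends a year reducing their debt needs debt to still matter when they reapply. We would therefore like a small change in the training data to cause only a small change in the explanations.

Meyer, Ley, Srinivas and Lakkaraju [1] give sufficient conditions for this. If the minimizer is unique and the loss is locally quadratic, a dataset shift of size $\delta$ moves the parameters by roughly $\sqrt{\delta/\gamma}$, where $\gamma$ is the weight decay. For one-hidden-layer networks, they convert this into a bound on the explanation shift that grows with the softplus curvature $\beta$. Their analysis thus suggests that explanations vary continuously with the data, and that a smaller $\beta$ is always safer.

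We show that both suggestions fail in the worst case, for the very activation and regularizer that they recommend. The cause is an interaction between the two. A softplus neuron needs a large input weight to bend sharply, and weight decay charges for that weight however little the neuron contributes. An accurate learner must therefore switch neurons on and off abruptly, and suitable data make it switch many at once.

We work with one hidden layer, squared loss, bounded labels, uniform inputs and small $\gamma$. Our contributions are:

1. We prove lower bounds on the explanation shift that do not decay with the dataset shift. They hold for every sufficiently accurate deterministic learner, however wide its networks are (§3.1).
2. We prove upper bounds that match up to logarithms for $\beta\lesssim\gamma^{-1/4}$ in every dimension, and up to constants for $\beta\gtrsim\gamma^{-1/4}$ in dimension one (§3.2).
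3. We deduce that, in every dimension, worst-case stability is not monotone in curvature. A curvature of order $\gamma^{-1/4}$ is a worst possible choice, up to constants (§3.2).

## 2 Related Work

**Explanation Stability and Robustness.** Softplus activations and weight decay make the explanations of a fixed model more robust to input perturbations [2, 3]. Meyer et al. [1] carry this advice over to dataset shifts. Ye and Farnia [4] prove upper bounds on the instability of saliency maps under a bounded number of SGD steps. On the negative side, attributions vary across random seeds [5], and feature rankings can be unstable under collinearity [6]. Our examples have independent features and involve no randomness in training.

**Discontinuity of Training.** The closest results concern predictions. Kainen, Kůrková and Vogt [7] show that near-best approximation by certain networks of bounded size cannot be continuous in the target. Our use of a topological obstruction is in their spirit. Christof [8] shows that a parameter penalty need not restore continuity: for a fixed architecture with smooth activations, some combinations of labels and penalty strength give a discontinuous solution map. Ziyin and Ueda [9] find first-order transitions caused by weight decay in linear networks with at least two hidden layers.

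The existence of discontinuities is therefore known. To our knowledge, their size as a function of $\beta$ and $\gamma$ is new. Our bounds also hold for bounded labels, uniformly in the width, and for inexact minimization.

**Convexity of Wide Networks.** For ReLU networks of unrestricted width, weight decay is equivalent to a convex penalty on a measure over neurons [10, 11]. We use this convex problem as a reference point. We also use Maurey's sampling argument [12] and the representation of softplus as a ReLU averaged over logistic noise [2].

## 3 Theoretical Analysis

We study the following question.

> If a softplus network is trained accurately with weight decay, how large an explanation shift remains as the dataset shift tends to zero?

Let $\Omega=[-1,1]^d$ and let $\mu$ be the uniform distribution on $\Omega$. Inner products and norms of functions refer to $\mu$, and $|\cdot|$ is the Euclidean norm. A *network* and its weight penalty are

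$$f_\theta(x)=b_0+\sum_{j=1}^m a_j\,\sigma_\beta(w_j\cdot x+b_j),\qquad P(\theta)=\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).$$

Here $\sigma_\beta(z)=\beta^{-1}\log(1+e^{\beta z})$, and $\sigma_\infty(z)=z_+$ is the ReLU. The width $m$ is finite but unrestricted, and biases are not penalized.

A *dataset* $\mathcal D$ is a distribution of pairs $(X,Y)\in\Omega\times[-1,1]$. We call it *uniform* if $X\sim\mu$. The training objective is

$$\ell_{\mathcal D}(\theta)=\mathbb E\,(f_\theta(X)-Y)^2+\gamma P(\theta).$$

A network is *$\varepsilon$-optimal* if its objective is within $\varepsilon$ of the infimum over all networks.

We measure dataset shift by the 1-Wasserstein distance $\operatorname{dist}(\mathcal D_1,\mathcal D_2)$. For two samples of equal size, this is the Hungarian distance in the averaged form used in the proofs of [1]. As in [1], the explanation shift is

$$\Delta(\theta_1,\theta_2)=\int|\nabla f_{\theta_1}-\nabla f_{\theta_2}|\,d\mu .$$

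**Definition 1.** A *learner with tolerance $\varepsilon$* is any map $\mathcal A$ that assigns an $\varepsilon$-optimal network to each uniform dataset. Its *jump* is

$$J(\mathcal A)=\lim_{\delta\downarrow0}\ \sup_{\operatorname{dist}(\mathcal D_1,\mathcal D_2)\le\delta}\Delta\big(\mathcal A(\mathcal D_1),\mathcal A(\mathcal D_2)\big).$$

A guarantee of the form given in [1] would imply $J(\mathcal A)=0$. Their additive constant does not change this: it is determined by the difference of the two optimal losses, which vanishes with $\delta$ by Lemma 1 below.

Throughout, $c$, $C$ and $\gamma_0$ are positive constants that depend only on $d$. We assume $0<\gamma\le\gamma_0$ and $\beta\ge1$, and we write $\Lambda=\log(1/\gamma)$.

### 3.1 Bounding the Jump from Below

**Theorem 1.** There is a constant $B\ge1$, depending only on $d$, with the following property. Let $\beta_*=B\gamma^{-1/4}$, and let $\mathcal A$ be any learner with tolerance $\varepsilon$.

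(a) If $\beta\le\beta_*$ and $\varepsilon\le c\Lambda^{-6}$, then
$$J(\mathcal A)\ge c\,\Lambda^{-8}\,(\beta^2/\gamma)^{1/3}.$$

(b) If $\beta_*\le\beta<\infty$ and $\varepsilon\le c(\gamma\beta^4)^{-2/5}$, then
$$J(\mathcal A)\ge c\,(\beta^2\gamma^3)^{-1/5}.$$

Both bounds hold already for labels in $\{-1,1\}$ and shifts that move only the inputs.

*Proof Idea.* We divide $\Omega$ into small cubes and place an oscillating label signal of adjustable strength in each. If the learner had only small jumps, a fixed-point argument would give strengths at which it fits a little of the signal in most cubes. This is wasteful, because each sharp neuron has a fixed cost. A network that fits more of the signal in fewer places, or none at all, would beat the learner by more than its tolerance. Appendices A.2–A.4 contain the full proof.

The same bounds hold for a fixed finite set of inputs with real labels, and for any fixed width above an explicit threshold (Appendix A.5).

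### 3.2 Bounding the Jump from Above

**Theorem 2.** Let $\mathcal A$ be any learner with tolerance $\varepsilon\le1$.

(a) Every network returned by $\mathcal A$ satisfies
$$\|\nabla f_\theta\|_1\le C\min\big\{\gamma^{-1/2},\ \Lambda^2(\beta^2/\gamma)^{1/3}\big\},$$
and so $J(\mathcal A)$ is at most twice this bound.

(b) For $1\le\beta\le\infty$,
$$J(\mathcal A)\le C\gamma^{-1/2}\big(\varepsilon+\gamma^{-3/2}/\beta\big)^{1/4}.$$

(c) If $d=1$ and $\gamma^{-1/4}\le\beta<\infty$, then
$$J(\mathcal A)\le C\gamma^{-1/2}\big(\varepsilon+(\gamma\beta^4)^{-2/5}\big)^{1/4}.$$

*Proof Idea.* For (a), the weight budget allows few sharp neurons, so along each line the network is close to a piecewise polynomial of low degree. For (b) and (c), we bound the gap between the softplus objective and the convex ReLU objective. Every accurate network then lies near the solution of the convex problem, and an interpolation inequality transfers this to gradients. Appendices A.6–A.7 contain the full proof.

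For learners within the tolerances of Theorem 1, the two theorems give the following orders.

| Curvature | Jump $J(\mathcal A)$ | Sharpness |
|---|---|---|
| $1\le\beta\le\beta_*$ | $(\beta^2/\gamma)^{1/3}$ | up to powers of $\Lambda$, for every $d$ |
| $\beta=\beta_*$ | $\gamma^{-1/2}$ | up to constants, for every $d$ |
| $\beta_*\le\beta<\infty$ | $(\beta^2\gamma^3)^{-1/5}$ | up to constants for $d=1$; a lower bound for every $d$ |

These results bear on each of the three factors identified in [1].

1. **Size of the shift.** For finite $\beta$, no worst-case bound for an accurate learner can vanish with the shift.
2. **Curvature.** As $\varepsilon\to0$, the jump is about $\gamma^{-1/3}$ at $\beta=1$, rises to order $\gamma^{-1/2}$ at $\beta_*$, and falls to zero at ReLU.
3. **Weight decay.** In the range $\beta\le\beta_*$, a larger $\gamma$ or a smaller $\beta$ does reduce the order of the jump. By Theorem 2(a), it reduces the largest possible explanation at the same rate. Their ratio stays above $c\Lambda^{-10}$.

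Two remarks delimit these statements. First, they are worst-case over labels and asymptotic in $\gamma$, so they do not contradict the experiments in [1]. Second, they concern deterministic learners that are accurate on all the datasets considered. A procedure such as fine-tuning from a fixed model can avoid the jump only by exceeding the tolerance on some of them. We make no claim about averages over random seeds.

## 4 Conclusions

In the setting studied here, softplus with weight decay forces accurate learners to change their explanations abruptly, and extra width does not help. The guarantee of [1] therefore cannot be freed from its assumptions on the loss landscape. At low curvature, the best possible replacement is, up to logarithms, the trivial bound given by the size of the explanations.

Several questions remain open. For $d\ge2$, fixed $\gamma$ and $\varepsilon\to0$, we place the decay of the jump between $\beta^{-2/5}$ and $\beta^{-1/4}$ without determining the exponent. We have not optimized the logarithmic factors. Deeper networks, cross-entropy loss and top-$k$ metrics are also not covered.

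## References

[1] A. P. Meyer, D. Ley, S. Srinivas, H. Lakkaraju. On minimizing the impact of dataset shifts on actionable explanations. UAI, 2023. arXiv:2306.06716.

[2] A.-K. Dombrowski, M. Alber, C. J. Anders, M. Ackermann, K.-R. Müller, P. Kessel. Explanations can be manipulated and geometry is to blame. NeurIPS, 2019.

[3] A.-K. Dombrowski, C. J. Anders, K.-R. Müller, P. Kessel. Towards robust explanations for deep neural networks. Pattern Recognition, 2022.

[4] Z. Ye, F. Farnia. Gaussian smoothing in saliency maps: the stability-fidelity trade-off in neural network interpretability. AISTATS, 2025.

[5] E. Black, K. Leino, M. Fredrikson. Selective ensembles for consistent predictions. ICLR, 2022.

[6] D. Caraker, B. Arnold, D. Rhoads. The attribution impossibility: no feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.

[7] P. C. Kainen, V. Kůrková, A. Vogt. Continuity of approximation by neural networks in $L_p$ spaces. Annals of Operations Research 101, 2001.

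[8] C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. JMLR, 2021.

[9] L. Ziyin, M. Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.

[10] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[11] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.

[12] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 1993.

## Appendix A: Proofs

### A.1 Notation and basic estimates

For a uniform dataset with label mean $y(x)=\mathbb E[Y\mid X=x]$, the objective equals

$$F_y(\theta)=\|f_\theta-y\|_2^2+\gamma P(\theta)$$

up to an additive constant. For a neuron $\phi(x)=a\sigma_\beta(w\cdot x+b)$ with $w\ne0$, we use the following notation.

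| Symbol | Definition | Name |
|---|---|---|
| $A$ | $\lvert a\rvert\,\lvert w\rvert$ | mass |
| $s$ | $1/(\beta\lvert w\rvert)$ | blur |
| $\omega,\ t$ | $w/\lvert w\rvert,\ -b/\lvert w\rvert$ | direction, offset |

Neurons with $w=0$ are constant and have mass zero. If $Z$ is a standard logistic variable, then

$$\phi(x)=\pm A\,\mathbb E\,(\omega\cdot x-t+sZ)_+ . \tag{1}$$

The density of $Z$ and the function $\sigma_1(z)-z_+$ both lie between $0$ and $e^{-|z|}$. Hence

$$|\phi(x)\mp A(\omega\cdot x-t)_+|\le As\,e^{-|\omega\cdot x-t|/s},\qquad |\partial_1^2\phi(x)|\le \frac As\,e^{-|\omega\cdot x-t|/s}. \tag{2}$$

When integrating these bounds, we use that $\omega\cdot x$ has density at most $C$ under $\mu$.

The zero network has objective at most $1$. A $1$-optimal network for a uniform dataset therefore satisfies

$$P(\theta)\le2/\gamma,\qquad \textstyle\sum_jA_j\le1/\gamma,\qquad\|f_\theta\|_2\le3. \tag{3}$$

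**Lemma 1.** Let $\operatorname{dist}(\mathcal D_1,\mathcal D_2)\le\delta$ and $\varepsilon\le1$. The two optimal values differ by at most $C\delta/\gamma^2$. Every $\varepsilon$-optimal network for $\mathcal D_2$ is $(\varepsilon+C\delta/\gamma^2)$-optimal for $\mathcal D_1$.

*Proof.* Suppose $\theta$ has objective at most $2$ for one of the datasets. Then $f_\theta$ is $(1/\gamma)$-Lipschitz and $|f_\theta|\le3$ at some point, so $|f_\theta|\le C/\gamma$ on $\Omega$. Its squared loss is thus $(C/\gamma^2)$-Lipschitz in the data point, and $|\ell_{\mathcal D_1}(\theta)-\ell_{\mathcal D_2}(\theta)|\le C\delta/\gamma^2$. Both claims follow. ∎

From now on, $D=\lceil\log_2(2/\gamma)\rceil$.

**Lemma 2.** Let $\phi(x)=a\sigma_\beta(wx+b)$ on $\mathbb R$, and let $I$ be an interval with center $x_I$ and length $h$. Suppose that $\beta|w|h\le1$ or $|wx_I+b|\ge2|w|h$. Then on $I$, the derivative $\phi'$ is within $2\gamma|aw|$ of a polynomial of degree less than $D$.

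*Proof.* We have $\phi'(z)=aw/(1+e^{-\zeta})$ with $\zeta=\beta(wz+b)$. Consider the complex disc $|z-x_I|\le h$. If $\beta|w|h\le1$, then $|\operatorname{Im}\zeta|\le1$ on the disc. Otherwise the second hypothesis gives $|\operatorname{Re}\zeta|\ge1$. In both cases $|1+e^{-\zeta}|\ge1/2$. By Cauchy's estimates, the Taylor remainder on $I$ is at most $2|aw|\sum_{n\ge D}2^{-n}\le2\gamma|aw|$. ∎

The next lemma is a standard interpolation inequality.

**Lemma 3.** Let $g$ be Lipschitz on $\Omega$. Suppose that along each axis-parallel line its derivative has total variation at most $V$. Then $\|\nabla g\|_1\le C(\sqrt{V\|g\|_1}+\|g\|_1)$.

*Proof.* Let $I$ be a segment of length $\rho$ on such a line. Some secant between the outer thirds of $I$ has slope at most $9\rho^{-2}\int_I|g|$ in absolute value. Therefore

$$\int_I|g'|\le9\rho^{-1}\int_I|g|+\rho\operatorname{Var}_I(g').$$

Sum over a partition with $\rho=2/k$, average over lines, and optimize over the integer $k\ge1$. ∎

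### A.2 A criterion for jumps

Tile $\Omega$ by cubes of side $h=2/K$, where $K$ is an integer. By a volume comparison, at most $Ch^{1-d}$ cubes come within distance $2h$ of a given hyperplane.

A *probe* is a function $u$ supported on one cube $Q$, with $|u|\le1/4$ and with zero integral along every line parallel to the $x_1$-axis. Subtracting a constant from $g$ on each such line gives

$$|\langle u,g\rangle|\le\frac h4\int_Q|\partial_1g|\,d\mu. \tag{4}$$

**Lemma 4.** Let $u_1,\dots,u_N$ be probes on distinct cubes, and let $T_i(\theta)=\langle u_i,f_\theta\rangle$. Let $|y_0|\le1/2$, and put $y_\lambda=y_0+\sum_i\lambda_iu_i$ for $\lambda\in[0,1]^N$. Let $\Phi$ be $F_{y_0}$ plus a constant. Suppose that $0<G\le N\tau/8$ and that the following hold.

(i) Some random network $\vartheta$ has $\mathbb E\,\Phi(\vartheta)\le G$ and $\mathbb E\,T_i(\vartheta)\ge\tau$ for all $i$.

(ii) Every network satisfies $\sum_i\min\{|T_i(\theta)|,\tau\}\le\frac{N\tau}{8G}\,\Phi(\theta)$.

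For each $\lambda$, choose any $G$-optimal network $\theta(\lambda)$ for $F_{y_\lambda}$. Then there are arbitrarily close $\lambda',\lambda''$ with $\Delta(\theta(\lambda'),\theta(\lambda''))\ge2N\tau/h$.

*Proof.* Up to a constant, $F_{y_\lambda}=\Phi-2\lambda\cdot T$. Comparing $\theta(\lambda)$ with $\vartheta$ shows that the pair $(T,e)=(T(\theta(\lambda)),\Phi(\theta(\lambda)))$ satisfies

$$e+2\sum_i\lambda_i(\tau-T_i)\le2G. \tag{5}$$

Since $F_{y_\lambda}(\theta(\lambda))\le1+G$, all these pairs lie in one closed ball $\mathcal B\subset\mathbb R^{N+1}$. Let $\mathcal C(\lambda)$ be the set of their limits along sequences $\lambda^{(k)}\to\lambda$. Its points still satisfy (5), and they satisfy (ii) with $e$ in place of $\Phi$. In particular $e\ge0$. The map $\mathcal C$ has nonempty values and a compact graph. By Carathéodory's theorem, so does $\operatorname{conv}\mathcal C$.

Kakutani's theorem states that a set-valued self-map of a compact convex subset of Euclidean space has a fixed point if it has a closed graph and nonempty convex values. We apply it on $[0,1]^N\times\mathcal B$ to

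$$(\lambda,(T,e))\ \mapsto\ \Big(\operatorname*{argmax}_{\lambda'\in[0,1]^N}\sum_i\lambda_i'(\tau-T_i)\Big)\times\operatorname{conv}\mathcal C(\lambda).$$

This gives a point $\lambda$ and a random element $(T,e)$ of $\mathcal C(\lambda)$, with mean $(\bar T,\bar e)$, such that $\sum_i\lambda_i(\tau-\bar T_i)=\sum_i(\tau-\bar T_i)_+$. Averaging (5) yields $\bar e\le2G$ and $\sum_i(\tau-\bar T_i)_+\le G$.

The function $z\mapsto\min\{|z|,\tau\}$ is $1$-Lipschitz, so

$$|T_i-\bar T_i|\ge\tau-(\tau-\bar T_i)_+-\min\{|T_i|,\tau\}.$$

Summing and using (ii), we obtain

$$\mathbb E\sum_i|T_i-\bar T_i|\ge N\tau-G-N\tau/4>N\tau/2.$$

By convexity, two points of $\mathcal C(\lambda)$ have $T$-components more than $N\tau/2$ apart in $\ell_1$. The same then holds for $T(\theta(\lambda'))$ and $T(\theta(\lambda''))$, for some $\lambda',\lambda''$ arbitrarily near $\lambda$. Inequality (4) completes the proof. ∎

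To apply the lemma, let $\mathcal D_\lambda$ be the uniform dataset with labels $\pm1$ and label mean $y_\lambda$. Probes have mean zero, so all these datasets have the same label frequencies. Hence $\mathcal D_{\lambda'}$ and $\mathcal D_{\lambda''}$ can be coupled so that the labels agree and the inputs differ with probability at most $\|\lambda'-\lambda''\|_\infty$. It follows that

$$J(\mathcal A)\ge2N\tau/h\quad\text{for every learner with tolerance at most }G. \tag{6}$$

Since $\min\{|z|,\tau\}$ is subadditive and probes annihilate constants, we can verify (ii) one neuron at a time.

### A.3 Lower bound at high curvature

We prove Theorem 1(b) first, because it determines $B$.

**Parameters.** We choose, in order, a large $C_0\ge2$, a small $\alpha\le1$, a large integer $L$, and a large $B$. Until the final step, $c$ and $C$ do not depend on $L$ or $B$. Put

$$M=\alpha/\gamma,\qquad h_0=(M\beta)^{-2/5},\qquad h=2/\lceil2L/h_0\rceil,\qquad H=Lh.$$

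We have $Mh_0^2=(M/\beta^4)^{1/5}\le B^{-4/5}$ and $Mh_0^3\beta^2=1/(Mh_0^2)$. For large $B$, this gives

$$h_0/2\le H\le h_0\le\sqrt\gamma,\qquad R:=Mh^3\beta^2\ge2. \tag{7}$$

**Labels.** Call the first coordinates of the cube centers *sites*. Let $W\in[C_0\sqrt\gamma,2C_0\sqrt\gamma]$ be a multiple of $h$. In $[-1+W,1-W]$, place closed intervals of length $W$ with endpoints at sites, separated by gaps of length $2W$. We call them *plateaus*. For small $\gamma$, we can make their number a multiple of four and their total length at least $1/3$. Give them signs $\xi$ in the repeating pattern $+,-,-,+$.

Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $\xi$ on each plateau, with $|\chi|\le1$, $|\chi'|\le C/W$ and $|\chi''|\le C/W^2$. Fix a site $t_0$ and define

$$\eta(t)=\chi(t)\Big(\gamma-\alpha h^2\sin^2\frac{\pi(t-t_0)}h\Big),\qquad r(x)=2\eta''(x_1).$$

Let $\varphi(x_1)$ vanish near $-1$, with $\varphi''=\xi M$ on the plateaus and $\varphi''=0$ elsewhere. Both $\varphi$ and $\varphi'$ return to zero after every four plateaus. With absolute constants, we thus have $|\varphi|\le CMW^2$ and $|r|\le C(\gamma/W^2+\alpha)$. Choose $C_0$ and $\alpha$ to make both at most $1/4$, and set $y_0=\varphi+r$.

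Since $\langle r,1\rangle=0$, we may take

$$\Phi(\theta)=\|f_\theta-\varphi\|_2^2+\sum_jS(\phi_j),\qquad S(\phi)=\gamma(a^2+|w|^2)-2\langle r,\phi\rangle,$$

where the $\phi_j$ are the neurons of $\theta$.

**The cost of a neuron.** If $w_1=0$, then $\langle r,\phi\rangle=0$. Otherwise, (1) and two integrations by parts give

$$\langle r,\phi\rangle=a|w_1|\,\mathbb E\,\eta(t'+s'Z).$$

Here $s'=1/(\beta|w_1|)\ge s$, and $t'$ is a function of $x_2,\dots,x_d$, independent of $Z$. The characteristic function of $Z$ is $\psi(z)=\pi z/\sinh(\pi z)$, so

$$\mathbb E\sin^2\frac{\pi(t'+s'Z-t_0)}h\ge\frac{1-\psi(2\pi s'/h)}2\ge c\min\{s/h,1\}^2.$$

In both cases $|\langle r,\phi\rangle|\le A(\gamma-c\min\{s,h\}^2)$. Therefore

$$S(\phi)\ge\gamma(|a|-|w|)^2+cA\min\{s,h\}^2. \tag{8}$$

It follows that sharp neurons have a fixed cost:

$$s<h\quad\Longrightarrow\quad S(\phi)\ge c/\beta^2. \tag{9}$$

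Indeed, if $|a|\ge|w|/2$, then $As^2\ge1/(2\beta^2)$. Otherwise the first term of (8) is at least $\gamma/(4\beta^2s^2)\ge1/(4\beta^2)$.

**Probes.** On each cube whose site $t_i$ lies in a plateau of sign $\xi_i$, define

$$U_i(x)=\xi_i\frac{h^2}{16\pi^2}\Big(1+\cos\frac{2\pi(x_1-t_i)}h\Big),\qquad u_i=\partial_1^2U_i,$$

and extend both by zero. This gives $N\ge ch^{-d}$ probes, and $T_i(\theta)=\langle U_i,\partial_1^2f_\theta\rangle$.

**Condition (i).** Number the sites consecutively and pick a residue class modulo $L$ uniformly at random. The *nodes* are the plateau sites in this class, together with all plateau endpoints. There are at most $C/H$ nodes.

Replace $\varphi$ on each plateau by its linear interpolant at the nodes. This changes it by at most $MH^2$. The result is a sum of terms $\xi A(x_1-t)_+$, one for each node $t$, with $Mh/2\le A\le MH$. Since $W\ge2H$, each node in the chosen class is adjacent to a gap of length $H$ and so has $A\ge MH/2$.

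Let $\vartheta$ replace each term by the softplus neuron with the same sign, direction and offset, and with $|a|=|w|=\sqrt A$. Then $As^2=\beta^{-2}$, and $s\le h$ by (7). Summing (2) over the nodes gives $\|f_\vartheta-\varphi\|_\infty\le CMH^2$.

At a node we have $\eta(t)=\xi\gamma$. Since $|\eta''|\le1$ and $\mathbb EZ=0$, Taylor's theorem gives

$$S(\phi)=2A\big(\gamma-\xi\,\mathbb E\,\eta(t+sZ)\big)\le CAs^2=C/\beta^2.$$

As $M^2H^5\le\beta^{-2}$, we conclude that $\Phi(\vartheta)\le G:=C_1/(\beta^2H)$ for a constant $C_1$.

Next consider $T_i(\vartheta)$. Neurons of sign $\xi_i$ contribute nonnegatively. With probability $1/L$, the site $t_i$ is in the chosen class, and its own neuron then contributes at least $cMHh^{d+1}$. A neuron of opposite sign lies at distance $kh$ from $t_i$ for some $k\ge L$, and contributes at most $CMHh^{d+1}e^{-k}$ in absolute value. For large $L$, therefore,

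$$\mathbb E\,T_i(\vartheta)\ge MHh^{d+1}(c/L-Ce^{-L})\ge c_1Mh^{d+2}=:\tau,$$

where $c_1$ does not depend on $L$.

**Condition (ii).** Consider one nonconstant neuron. If $s\ge h$, then (2) and (8) give $\sum_i|\langle u_i,\phi\rangle|\le CAh^2\le CS(\phi)$.

If $s<h$, the cubes at distance at least $2h$ from the hyperplane $\omega\cdot x=t$ contribute at most $CAh^2e^{-h/s}\le CAs^2\le CS(\phi)$. After truncation at $\tau$, the remaining cubes contribute at most $Ch^{1-d}\tau\le CMh^3$, which is at most $CR\,S(\phi)$ by (9). Summing over neurons,

$$\sum_i\min\{|T_i(\theta)|,\tau\}\le CR\,\Phi(\theta).$$

On the other hand, $N\tau/(8G)\ge cMh^2\beta^2H=cLR$. A large $L$ therefore ensures both (ii) and $G\le N\tau/8$.

**Conclusion.** Fix this $L$ and then $B$. We have $G\ge c(\gamma\beta^4)^{-2/5}$, and (6) gives

$$J(\mathcal A)\ge cMh\ge c\,\gamma^{-3/5}\beta^{-2/5}.\qquad∎$$

### A.4 Lower bound at low curvature

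We now prove Theorem 1(a). Take $y_0=0$, $\Phi=F_0$, and

$$K=\big\lfloor c_2(\beta^2/\gamma)^{1/3}D^{-2}\big\rfloor,\qquad h=2/K,\qquad N=K^d.$$

The small constant $c_2$ is chosen below. For small $\gamma$, we have $K\ge1$.

**Probes.** Divide an interval of length $h$ into $D+3$ equal parts. Consider the piecewise linear function that vanishes at the ends and takes the values

$$\frac{(-1)^k}4\binom{D+1}k\Big/\max_l\binom{D+1}l,\qquad k=0,\dots,D+1,$$

at the interior division points. It is a multiple of the $(D+1)$-st finite difference of a hat function, so it is orthogonal to all polynomials of degree at most $D$. Repeat it $K$ times along $[-1,1]$, and extend by zero, to obtain $u(x_1)$. The probes $u_i$ are the restrictions of $u$ to the cubes. Since $|u|$ reaches $1/4$ in every period, $v:=\|u\|_2^2\ge c/D$.

**Condition (ii).** Set $N\tau=c_3\gamma/(\beta^2h^3)$ and $G=N\tau/8$. For a given neuron, call a cube *exceptional* if $\beta|w|h>1$ and the cube comes within distance $2h$ of the neuron's hyperplane.

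On every other cube, Lemma 2 applies along each line parallel to the $x_1$-axis. Subtract an antiderivative of the approximating polynomial on each line and apply (4). These cubes then contribute a total of at most $\frac h4\cdot2\gamma A\le\gamma(a^2+|w|^2)/2$.

If exceptional cubes exist, then after truncation at $\tau$ they contribute at most

$$ChN\tau=\frac{Cc_3\gamma}{\beta^2h^2}\le\frac{\gamma|w|^2}2,$$

provided $c_3\le1$ is small. Hence $\sum_i\min\{|T_i|,\tau\}\le\gamma P\le\Phi$, which is (ii).

**Condition (i).** The function $u$ is $CKD$-Lipschitz. It is a sum of at most $CKD$ ReLUs, each of mass at most $CKD$. Replace each by the softplus neuron with the same mass and with blur $s=c_4/(KD^2)$. By (1), the resulting function is $\mathbb E\,u(x_1+sZ)$. For small $c_4$, it is uniformly within $v$ of $u$.

Divide the output weights by $128$ and call the network $\theta_0$. Then

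$$T_i(\theta_0)\ge\frac{v-v/4}{128N}\ge\tau_0:=\frac v{256N},\qquad\|f_{\theta_0}\|_2^2\le\frac{4v}{128^2}=\frac{N\tau_0}{16}.$$

Its weights satisfy $|w|\le CKD^2/\beta$ and $|a|\le C\beta/D$. Using $\gamma\beta^4\le B^4$, we obtain

$$\gamma P(\theta_0)\le C\gamma\Big(\frac{K^3D^5}{\beta^2}+\frac{K\beta^2}D\Big)\le\frac{C(c_2^3+c_2B^{8/3})}D.$$

For small $c_2$, this is at most $N\tau_0/16$, and also $\tau\le\tau_0$. Let $\vartheta$ equal $\theta_0$ with probability $\tau/\tau_0$, and the zero network otherwise. Then (i) holds.

**Conclusion.** We have $G\ge cD^{-6}$, and (6) gives

$$J(\mathcal A)\ge c\gamma K^4/\beta^2\ge cD^{-8}(\beta^2/\gamma)^{1/3}.\qquad∎$$

### A.5 Finite samples and fixed widths

Decrease $c$ in Theorem 1 so that its tolerances are at most $\min\{1,G/2\}$. Subdivide every cube into $p^d$ equal subcubes, use their centers as inputs, and label each input $x$ by $y_\lambda(x)$. The functions $y_\lambda$ are equicontinuous on each cube. As $p\to\infty$, these samples therefore converge to the law of $(X,y_\lambda(X))$ with $X\sim\mu$, uniformly in $\lambda$.

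By Lemma 1, for one sufficiently large $p$, all $\varepsilon$-optimal networks for these samples are $G$-optimal for $F_{y_\lambda}$. Lemma 4 then gives the same jumps on a fixed finite set of inputs, under arbitrarily small changes of the labels.

The proof of Lemma 4 compares the learner only with $\vartheta$ and with the zero network. Theorem 1 therefore also holds when optimality is measured within a fixed width $m$. It suffices that $m\ge C(\beta^2/\gamma)^{1/3}$ in case (a), and $m\ge C(\beta/\gamma)^{2/5}$ in case (b).

### A.6 Bounding the size of explanations

We prove Theorem 2(a). Along any line, the derivative of $f_\theta$ has total variation at most $\sum_jA_j$. The bound $C\gamma^{-1/2}$ thus follows from (3) and Lemma 3.

For the other bound, let $\beta<\infty$ and fix an axis-parallel line. Let $f$ be the restriction of the network to this line, and let $w_j$ now denote the weight along it. Start from $K=\lceil(\beta^2/\gamma)^{1/3}\rceil$ equal intervals. Repeatedly bisect any interval on which some neuron violates both hypotheses of Lemma 2.

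Neuron $j$ causes bisections only at lengths above $1/(\beta|w_j|)$, and at most four at each length. It causes none unless $\beta|w_j|>K/2$. The process therefore stops, and by (3) the final intervals satisfy

$$\sum_I\frac1{|I|}\le K^2+C\sum_{j:\ \beta|w_j|>K/2}\beta|w_j|\le K^2+\frac{C\beta^2P(\theta)}K\le CK^2.$$

On each final interval, Lemma 2 and (3) give a polynomial $q$ of degree at most $D$ with $|f'-q'|\le2$ and $|f-q|\le2$. It has at most $D$ monotone pieces. Bounding its maximum through its Legendre expansion gives

$$\int_I|q'|\le2D\max_I|q|\le2D(D+1)\Big(\frac1{|I|}\int_Iq^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, $\int|f'|\le CD^2K\big(1+(\int f^2)^{1/2}\big)$. Average over lines, use (3), and sum over the coordinates. ∎

### A.7 Comparing with the convex problem

We prove Theorem 2(b) and (c). Fix a label mean $y$. For a signed measure $\nu$ on $S^{d-1}\times[-\sqrt d,\sqrt d]$ with total variation $\|\nu\|$, define

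$$f=b_0+\int(\omega\cdot x-t)_+\,d\nu,\qquad\bar F(\nu,b_0)=\|f-y\|_2^2+2\gamma\|\nu\|.$$

By weak-* compactness, the minimum $\bar F^*\le1$ is attained at some $\nu^*$, with function $f^*$. In particular, $\|\nu^*\|\le1/(2\gamma)$ and $\|f^*\|_2\le2$.

In this section, put $r=y-f^*$ and $\eta(\omega,t)=\langle r,(\omega\cdot x-t)_+\rangle$. The optimality conditions state that $\langle r,1\rangle=0$ and $|\eta|\le\gamma$. They also give $\eta=\gamma$ on the support of the positive part of $\nu^*$, and $\eta=-\gamma$ on that of the negative part. Expanding the square yields

$$\bar F(\nu,b_0)-\bar F^*=\|f-f^*\|_2^2+2\Big(\gamma\|\nu\|-\int\eta\,d\nu\Big). \tag{10}$$

By (1), every network has such a representation with $2\|\nu\|\le P(\theta)$. Offsets outside the allowed range can be moved to its endpoints, which changes only $b_0$. Hence $F_y(\theta)\ge\bar F^*+\|f_\theta-f^*\|_2^2$.

Let $\Gamma=\sup_y(\inf_\theta F_y-\bar F^*)$. By Lemma 1, the networks returned on two datasets at distance $\delta$ both lie within $(\Gamma+\varepsilon+C\delta/\gamma^2)^{1/2}$ of the same $f^*$ in $L^2$. Lemma 3 and (3) now give

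$$J(\mathcal A)\le C\gamma^{-1/2}(\Gamma+\varepsilon)^{1/4}. \tag{11}$$

**From atoms to neurons.** Let $\hat f$ come from a measure with at most $Ck$ atoms, each lying in the support of the part of $\nu^*$ with the same sign. The last term of (10) then vanishes.

Replace an atom of mass $A$ by the corresponding neuron with $|w|^2=A+1/(\gamma\beta^2)$ and $|a|=A/|w|$. This neuron satisfies

$$\gamma(a^2+|w|^2)\le2\gamma A+\beta^{-2},\qquad As^2\le\beta^{-2},\qquad s\le\sqrt\gamma.$$

By (2), the resulting network has $\|f_\theta-\hat f\|_1\le Ck/\beta^2$. Its squared loss exceeds that of $\hat f$ by $\langle f_\theta-\hat f,\,f_\theta+\hat f-2y\rangle$. Therefore

$$F_y(\theta)-\bar F^*\le\|\hat f-f^*\|_2^2+\frac{Ck}{\beta^2}\big(1+\|\hat f\|_\infty+\|f_\theta-\hat f\|_\infty\big). \tag{12}$$

**Proof of Theorem 2(b).** If $\nu^*=0$, the gap is zero. Otherwise, draw $k$ atoms independently from $|\nu^*|/\|\nu^*\|$, and give each its sign and the mass $\|\nu^*\|/k$. Computing the variance shows that some draw has $\|\hat f-f^*\|_2^2\le C/(\gamma^2k)$. Both supremum norms in (12) are at most $C/\gamma$. Taking $k=\lceil\beta/\sqrt\gamma\rceil$ gives $\Gamma\le C\gamma^{-3/2}/\beta$. For ReLU no replacement is needed, and letting $k\to\infty$ gives $\Gamma=0$. Now apply (11). ∎

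For $d=1$, we need more information about the convex solution. We write the atoms as $(\omega(x-t))_+$ with $\omega=\pm1$, so that $t$ is the location of the kink.

**Lemma 5.** If $d=1$, then $\|f^*\|_\infty\le4$. Moreover, $|\nu^*|$ gives mass at most $C/\sqrt\gamma$ to the locations in any interval of length $\sqrt\gamma$.

*Proof.* Call $t$ a positive or negative *knot* if it is a location in the support of the corresponding part of $\nu^*$. The functions $\eta_\pm(t)=\langle r,(\pm(x-t))_+\rangle$ differ by the constant $\kappa=\langle r,x\rangle$. We have $\eta_+(1)=\eta_-(-1)=0$, so $|\kappa|\le\gamma$. Their common derivative $\eta'(t)=-\frac12\int_t^1r$ vanishes at $\pm1$ and at every knot, and $\eta''=r/2$.

*Boundedness.* Suppose that $f^*(t)>1$ at an interior knot $t$. Let $I$ be the closure of the component of $\{f^*>1\}$ that contains $t$. Since $r<0$ inside $I$, the function $\eta'$ strictly decreases on $I$. Thus $I$ contains neither $\pm1$ nor another knot, and $t$ is not a negative knot. But then $f^*$ is convex on $I$ and equals $1$ at both ends, a contradiction. By symmetry, $|f^*|\le1$ at all interior knots.

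On a maximal knot-free interval, $f^*$ is affine. It has the same mean there as $y$, because $\eta'$ vanishes at both ends. If one end is an interior knot, this gives $|f^*|\le3$. Otherwise $f^*$ is affine on $[-1,1]$, and $\|f^*\|_\infty\le2\|f^*\|_2\le4$.

*Mass in the interior.* We now know that $|\eta''|\le3$. Between knots of opposite signs, $\eta_+$ changes by at least $2\gamma-|\kappa|\ge\gamma$. Such knots are therefore at least $\sqrt{2\gamma/3}$ apart.

Put $\rho=\sqrt\gamma/4$. Every interval of length $3\rho$ contains knots of only one sign, so $f^*$ is convex or concave on it. Hence the one-sided derivatives of $f^*$ are bounded by $8/\rho$ on $[-1+\rho,1-\rho]$. Any subinterval of this range of length $\rho$ carries mass at most $16/\rho$.

*Mass near the boundary.* On $(1-\rho,1]$ we have $|\eta_+|\le\frac32\rho^2<\gamma$. Any mass there therefore has $\omega=-1$, and its presence forces $\kappa\ne0$. When $\kappa\neq0$, all positive mass has one value of $\omega$ and all negative mass has the other. All contributions to $(f^*)'$ then have the same sign. The mass in $(1-\rho,1]$ is active at $1-\rho$, so it is at most $8/\rho$. The left boundary is symmetric. ∎

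**Proof of Theorem 2(c).** Let $k=\lceil(\beta/\gamma)^{2/5}\rceil$, so that $k\ge\gamma^{-1/2}$. Split $\nu^*$ into four parts according to sign and $\omega$. Cut each part, splitting atoms if necessary, into at most $Ck$ pieces of mass at most $1/(\gamma k)$. Choose the pieces to lie in intervals of length at most $1/k$ with disjoint interiors.

Replace each piece by atoms at the two extreme points of its support, preserving its mass and barycenter. The function represented by the piece changes only in the interior of its interval, and by at most $1/(\gamma k^2)\le1$. Thus

$$\|\hat f-f^*\|_\infty\le\frac4{\gamma k^2},\qquad\|\hat f\|_\infty\le8.$$

Mass has moved by at most $1/k\le\sqrt\gamma$, so the local mass bound of Lemma 5 persists. Since every blur is at most $\sqrt\gamma$, inequality (2) gives

$$|f_\theta(x)-\hat f(x)|\le\sum_jA_j\sqrt\gamma\,e^{-|x-t_j|/\sqrt\gamma}\le C.$$

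Substituting in (12), we obtain

$$\Gamma\le C\Big(\frac1{\gamma^2k^4}+\frac k{\beta^2}\Big)\le C(\gamma\beta^4)^{-2/5}.$$

Inequality (11) completes the proof. ∎
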